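# A Volume Proof of the Error Bound for the Collaborative ψ-Ranker

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The ψ-ranker of Dai, Shen, Wang, and Qu orders items for a search query by minimizing a nonconvex pairwise loss over a latent factor model. Its main guarantee is an exponential bound on the pairwise regret, valid as the number of parameters grows. In this article, we give a short proof of that bound, with the same rate and tail and with explicit constants. If the fitted parameter has large regret, then the sample understates the regret on half of a small ball around it. Bernstein's inequality at a fixed parameter shows that the set where this happens has far smaller expected volume. The proof uses no covering numbers, chaining, or peeling.

**KEYWORDS:** Bernstein's inequality; Bipartite ranking; Latent factor models; ψ-learning; Random perturbation.

## 1. Introduction

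A personalized ranking system must estimate many query and item effects from binary feedback, so its guarantees have to allow the model to grow with the data. Dai et al. (2021, Theorem 1) gave such a guarantee for their ψ-ranker. With $N$ queries, $\gamma$ parameters, and variance exponent $\kappa$, the pairwise regret is of order $\{(\gamma/N)\log(N/\gamma)\}^{1/(2-\min(1,\kappa))}$, with an exponential tail. Their proof is in a supplement that we have not seen, so the comparison below is with the established methods for bounds of this type.

In the literature on ψ-learning, such bounds go back to Shen et al. (2003). Their argument slices the function class by regret and by penalty, applies the bracketing-entropy inequality of Shen and Wong (1994) to each slice, and sums a double series. Dai, Shen, and Pan (2021) also use double slicing for a recommender system. Zekhnini, Escande, and Iutzeler (2026) use chaining and peeling for general nonconvex risks, under different assumptions.

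The most direct earlier route we know takes a union bound over one net (Mehta and Williamson 2014; van Erven et al. 2015). Those results assume identically distributed data, take a covering bound as input, and need a further empirical-process estimate to pass from the net to the class. One could instead use a Euclidean net and a Lipschitz bound. For queries with $G$ components, however, the worst-case Lipschitz constant grows like $\sqrt G$, which turns $\log(N/\gamma)$ into $\log(GN/\gamma)$.

In this article, we prove the theorem by comparing the volumes of two balls. Only the average effect of a parameter perturbation is needed, and averaging removes the factor $\sqrt G$. The only concentration result used is Bernstein's inequality for bounded real random variables. No lemma of Dai et al. (2021) is assumed.

The underlying ideas have earlier sources. Salem and Zygmund (1954) bounded the maximum of a random function by noting that a large value persists on a set of substantial measure; see also Kahane (1985, chap. 6). Perturbing a fitted parameter is a standard PAC-Bayesian device (Langford and Shawe-Taylor 2002; Neyshabur, Bhojanapalli, and Srebro 2018). Closest in spirit is Alquier (2008), who obtains fast rates for estimators drawn at random near an empirical minimizer; Ridgway et al. (2014) give PAC-Bayesian fast rates for ranking. Our contribution is to turn these ideas into an elementary proof of the full bound for the ψ-ranker itself.

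Section 2 recalls the method and states two short lemmas. Section 3 gives the theorem, and Section 4 discusses its scope. All proofs are in the Appendix.

## 2. Method

We work in the setting of Dai et al. (2021). The data are $N$ independent records $R_i=(Q_i,(Z_{it},Y_{it})_{t=1}^T)$, not necessarily identically distributed. The query $Q_i$ has components $Q_{ig}\in\{1,\dots,n_g\}$ for $g=1,\dots,G$. Item $t$ has predictors $Z_{it}\in\mathbb R^p$ and preference $Y_{it}\in\{0,1\}$. Given $Q_i$, the $T$ pairs $(Z_{it},Y_{it})$ are independent and identically distributed.

### 2.1. Ranking Loss Functions

A ranking function $f$ assigns scores $f_{it}=f(Q_i,Z_{it},t)$. Fix $\theta>0$, let $\psi(s)=\min\{1,(1-s/\theta)_+\}$, and put

$$
L_\psi(f,R_i)=\frac1{T^2}\sum_{t,t'}I(Y_{it}>Y_{it'})\,\psi(f_{it}-f_{it'}).
$$

The pairwise loss $L_{\rm pair}$ has $I(s\le0)$ in place of $\psi(s)$. Both losses lie in $[0,1/4]$, since at most $T^2/4$ pairs contribute. For either loss, write $L(f,R)=N^{-1}\sum_iL(f,R_i)$ and

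$$
\mathrm{Reg}_L(f)=EL(f,R)-\inf_hEL(h,R),
$$

where $h$ ranges over all measurable ranking functions. The next statement is inequality (8) of Dai et al. (2021), which we reprove by the usual rescaling argument.

**Lemma 1 (Regret comparison).** For every $f$, $\mathrm{Reg}_{L_{\rm pair}}(f)\le\mathrm{Reg}_{L_\psi}(f)$.

### 2.2. Collaborative Ranking Function

Collect $\beta\in\mathbb R^p$ and the latent factors $a_j^g,b_t\in\mathbb R^K$ into one vector $w\in\mathbb R^\gamma$, where $\gamma=p+(T+\sum_gn_g)K$. Define

$$
f_w(q,z,t)=\beta^\top z+b_t^\top\sum_{g=1}^Ga^g_{q_g}.
$$

The ψ-ranker is $\hat f=f_{\hat w}$, where $\hat w$ is any minimizer of

$$
L_\psi(f_w,R)+\lambda_N\|w\|^2. \tag{1}
$$

All norms are Euclidean, and $B_r=\{w\in\mathbb R^\gamma:\|w\|\le r\}$.

**Lemma 2 (Average perturbation).** Let $0<\delta\le\rho$, let $w\in B_\rho$, and let $U$ be uniform on $B_\delta$. For every $(q,z,t)$,

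$$
E_U|f_{w+U}(q,z,t)-f_w(q,z,t)|\le\delta\big(3\rho+\|z\|/\sqrt\gamma\big).
$$

## 3. Theory

Let $f^\star=f_{w^\star}$ be the ideal ranker, which minimizes $EL_\psi(f,R)$ over all $f$, and put $J_0=\max(1,\|w^\star\|^2)$. That $f^\star$ belongs to the model is implicit in the original theorem, whose statement involves its penalty. The assumptions are those of Dai et al. (2021).

**Assumption A (Bounded moment).** For all $N$, $N^{-1}\sum_iE\|Z_{i1}\|^4\le c_Z$.

**Assumption B (Variance property).** There are constants $\kappa,c_1,\epsilon_0>0$ such that, whenever $0\le\epsilon\le\epsilon_0$ and $\mathrm{Reg}_{L_\psi}(f_w)\le\epsilon$,

$$
v(w):=\frac1N\sum_{i=1}^N\mathrm{var}\{L_\psi(f_w,R_i)-L_\psi(f^\star,R_i)\}\le c_1\epsilon^\kappa .
$$

Put $\alpha=\min(1,\kappa)$ and $r_N=\{(\gamma/N)\log(N/\gamma)\}^{1/(2-\alpha)}$. Define the constants

$$
A=2+\frac{60(3+c_Z^{1/4})}{\theta},\qquad c_4=\frac1{64c_1+80},\qquad c_3=\max\Big(2A,\frac{16}{c_4^2\epsilon_0^4}\Big).
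$$

**Theorem 1 (Dai et al. 2021, with explicit constants).** Suppose that Assumptions A and B hold, $N\ge c_3\gamma$, and

$$
\epsilon_N^2\ge\frac{4r_N}{c_4},\qquad \Big(\frac\gamma N\Big)^2\le\lambda_N\le\frac{\epsilon_N^2}{2J_0}. \tag{2}
$$

Then every minimizer of (1) satisfies

$$
P\big(\mathrm{Reg}_{L_{\rm pair}}(\hat f)\ge\epsilon_N^2\big)\le3\exp\{-c_4N(\lambda_NJ_0)^{2-\alpha}\}+2\exp(-c_4N\epsilon_0^2). \tag{3}
$$

Moreover, $\mathrm{Reg}_{L_{\rm pair}}(\hat f)=O_p(r_N)$ for any tuning sequence with $\lambda_N\ge(\gamma/N)^2$ and $\lambda_NJ_0=O(r_N)$.

The constants do not involve $p,T,K,G$, or the $n_g$, all of which may grow with $N$.

Condition (2) supplies the constants left implicit in the original conditions $\epsilon_N^2=O(r_N)$ and $\lambda_N\sim\epsilon_N^2$, where $J_0$ is treated as a constant. It covers every $\lambda_N$ of exact order $r_N$: take $\epsilon_N^2=\max(4r_N/c_4,\,2\lambda_NJ_0)$, which has the same order. Since $r_N\ge\gamma/N$, the lower bound on $\lambda_N$ holds once $N/\gamma$ exceeds a constant.

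One may ask whether $\lambda_N\sim\epsilon_N^2$ can also be read with an arbitrary ratio, such as one. The next result, which is not needed for Theorem 1, shows that this is possible for a fixed model but not in general.

**Proposition 1 (The tuning ratio).**

(i) Suppose that the records are identically distributed, and that their law and the dimensions do not depend on $N$. Let $\epsilon_N\to0$ and $M\ge1$. If the upper bound on $\lambda_N$ in Theorem 1 is relaxed to $M\epsilon_N^2$, then (3) holds for all large $N$, with $c_4/(MJ_0)^2$ in place of $c_4$.

(ii) For any $C>0$, there is a sequence of distributions satisfying Assumptions A and B, with $\gamma,J_0,c_Z,c_1,\kappa,\epsilon_0$ fixed, for which the choice $\lambda_N=\epsilon_N^2=Cr_N$ gives $P(\mathrm{Reg}_{L_{\rm pair}}(\hat f)\ge\epsilon_N^2)\to1$.

## 4. Discussion

The proof explains each part of the bound. The quantity $\gamma\log(N/\gamma)$ is, up to a constant, a bound on the logarithm of a ratio of two volumes. The two exponents in (3) come from parameters inside and outside the range of Assumption B.

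Assumption A enters only through $N^{-1}\sum_iE\|Z_{i1}\|\le c_Z^{1/4}\sqrt\gamma$. A first moment therefore suffices, and standardized predictors of any dimension are allowed. Like the original theorem, the result concerns global minimizers of (1).

## Appendix: Technical Proofs

We use Bernstein's inequality in the following form (Boucheron, Lugosi, and Massart 2013, chap. 2). If $X_1,\dots,X_N$ are independent, $|X_i-EX_i|\le1$, and $N^{-1}\sum_i\mathrm{var}(X_i)\le v$, then for $x>0$,

$$
P\Big(\frac1N\sum_i(X_i-EX_i)\ge x\Big)\le\exp\Big(-\frac{Nx^2}{2v+2x/3}\Big). \tag{4}
$$

**Proof of Lemma 1.** Since $I(s\le0)\le\psi(s)$, we have $EL_{\rm pair}(f,R)\le EL_\psi(f,R)$. Also, $\psi(ks)\to I(s\le0)$ for every $s$ as $k\to\infty$. Bounded convergence gives $EL_\psi(kh,R)\to EL_{\rm pair}(h,R)$ for every $h$, so $\inf_hEL_\psi(h,R)\le\inf_hEL_{\rm pair}(h,R)$. The two inequalities give the claim. ∎

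**Proof of Lemma 2.** By symmetry, the coordinates of $U$ are centered and uncorrelated, each with variance at most $\delta^2/\gamma$. Let $\bar a=\sum_ga^g_{q_g}$, and let $U_\beta,U_t,\bar U$ be formed from $U$ as $\beta,b_t,\bar a$ are formed from $w$. The difference of scores is

$$
U_\beta^\top z+U_t^\top\bar a+(b_t+U_t)^\top\bar U .
$$

Here $\|\bar a\|\le\rho\sqrt G$, $\|b_t+U_t\|\le2\rho$, and $E_U\|\bar U\|^2\le GK\delta^2/\gamma$. By Cauchy–Schwarz, the mean absolute values of the three terms are at most $\delta\|z\|/\sqrt\gamma$, $\delta\rho\sqrt{G/\gamma}$, and $2\delta\rho\sqrt{GK/\gamma}$. The claim follows because $GK\le\gamma$. ∎

**Proof of Theorem 1.** Write $u=\epsilon_N^2$ and $\lambda=\lambda_N$. We may assume $u\le1$, since otherwise the event in (3) is empty. Put $\rho=\lambda^{-1/2}$ and $\delta=u/(A\rho)$, so that $\delta\le1\le\rho$. Denote the empirical and true ψ-regrets by

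$$
\hat e(w)=L_\psi(f_w,R)-L_\psi(f^\star,R),\qquad e(w)=E\hat e(w).
$$

Comparing (1) at $\hat w$ with its values at $0$ and at $w^\star$ gives $\lambda\|\hat w\|^2\le1$ and $\hat e(\hat w)\le\lambda J_0\le u/2$. By Lemma 1, the event in (3) therefore implies

$$
\hat w\in B_\rho,\qquad e(\hat w)\ge u,\qquad \hat e(\hat w)\le e(\hat w)/2. \tag{5}
$$

Consider the random set on which the sample understates the regret,

$$
S=\big\{w\in B_{2\rho}:\ e(w)-\hat e(w)\ge\tfrac14\max(e(w),u)\big\}.
$$

*Step 1: $S$ has small expected volume.* Fix $w$ and let $s=\max(e(w),u)\le1$. By (4),

$$
P(w\in S)\le\exp\Big(-\frac{Ns^2}{32v(w)+3s}\Big).
$$

If $s\le\epsilon_0$, Assumption B bounds the denominator by $(32c_1+3)s^\alpha$. If $s>\epsilon_0$, the denominator is at most $35$. In both cases $P(w\in S)\le\exp(-2c_4Nm)$, where $m=\min(u^{2-\alpha},\epsilon_0^2)$. Since $\hat e$ is continuous in $w$, it is jointly measurable in $w$ and the data, and Fubini's theorem gives

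$$
E\,\mathrm{vol}(S)\le\mathrm{vol}(B_{2\rho})\exp(-2c_4Nm). \tag{6}
$$

*Step 2: a bad minimizer puts half a ball into $S$.* The function $\psi$ is $1/\theta$-Lipschitz. Hence Lemma 2 gives, for every sample and every $w\in B_\rho$,

$$
E_U|L_\psi(f_{w+U},R_i)-L_\psi(f_w,R_i)|\le D_i:=\min\Big\{1,\ \frac{2\delta}\theta\Big(3\rho+\frac1{T\sqrt\gamma}\sum_t\|Z_{it}\|\Big)\Big\}.
$$

Let $\bar D=N^{-1}\sum_iD_i$. By Assumption A and Jensen's inequality, $E\bar D\le2\delta\rho(3+c_Z^{1/4})/\theta\le u/30$. The $D_i$ are independent and $\mathrm{var}(D_i)\le ED_i$, so (4) with $v=x=u/30$ yields

$$
P(\bar D>u/15)\le\exp(-Nu/80). \tag{7}
$$

Now fix a sample for which (5) holds and $\bar D\le u/15$. Then

$$
E_U\big\{|\hat e(\hat w+U)-\hat e(\hat w)|+|e(\hat w+U)-e(\hat w)|\big\}\le\bar D+E\bar D\le u/10\le e(\hat w)/10 .
$$

By Markov's inequality, the sum in braces is at most $e(\hat w)/5$ on at least half of $B_\delta$. For any such $U$, the point $w=\hat w+U$ lies in $B_{2\rho}$ and, by (5), satisfies

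$$
e(w)-\hat e(w)\ge\tfrac3{10}e(\hat w),\qquad \max(e(w),u)\le\tfrac65e(\hat w).
$$

Thus $w\in S$, and so $\mathrm{vol}(S)\ge\mathrm{vol}(B_\delta)/2$.

*Step 3: compare the volumes.* By Step 2, the event in (3) forces either $\mathrm{vol}(S)\ge\mathrm{vol}(B_\delta)/2$ or $\bar D>u/15$, whichever minimizer is chosen. Markov's inequality, (6), and (7) bound its probability by

$$
2(2\rho/\delta)^\gamma\exp(-2c_4Nm)+\exp(-Nu/80).
$$

Since $2A\le N/\gamma$, $\lambda\ge(\gamma/N)^2$, and $u\ge r_N\ge\gamma/N$, we have $2\rho/\delta=2A/(\lambda u)\le(N/\gamma)^4$. Furthermore,

$$
4\gamma\log(N/\gamma)\le c_4Nu^{2-\alpha},\qquad 4\gamma\log(N/\gamma)\le4\sqrt{\gamma N}\le c_4N\epsilon_0^2,
$$

by (2) and by $N\ge c_3\gamma$, respectively. Hence $(2\rho/\delta)^\gamma\le\exp(c_4Nm)$. As $u/80\ge c_4u^{2-\alpha}$, we obtain

$$
P\big(\mathrm{Reg}_{L_{\rm pair}}(\hat f)\ge u\big)\le3\exp(-c_4Nu^{2-\alpha})+2\exp(-c_4N\epsilon_0^2). \tag{8}
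$$

This implies (3), because $u\ge\lambda J_0$.

For the last assertion, take $u$ to be a constant multiple of $r_N$ large enough for (2). The right side of (8) tends to zero, because $Nr_N^{2-\alpha}=\gamma\log(N/\gamma)\ge\log N$ for $1\le\gamma\le N/4$. ∎

**Proof of Proposition 1.** (i) We keep the notation above. For large $N$ we have $\lambda\le1$, so (8) follows as before once (5) is established. The function $e$ is now continuous, nonnegative, and independent of $N$. Let $w^\circ$ be a zero of $e$ of least norm. Assumption B with $\epsilon=0$ gives $\hat e(w^\circ)=0$ almost surely, so

$$
\hat e(\hat w)\le\lambda(\|w^\circ\|^2-\|\hat w\|^2).
$$

On the compact, possibly empty, set $H=\{w:\|w\|^2\le\|w^\circ\|^2-1/(2M)\}$, we have $e\ge\mu$ for some $\mu>0$. If $\hat w\in H$, then $\hat e(\hat w)\le\lambda J_0\le\mu/2\le e(\hat w)/2$ for large $N$. If $\hat w\notin H$, then $\hat e(\hat w)\le\lambda/(2M)\le u/2$. In either case the event in (3) implies (5). Finally, use $u^{2-\alpha}\ge(\lambda J_0)^{2-\alpha}/(MJ_0)^2$ in (8).

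(ii) Take $T=p=n_1=2$ and $G=K=\theta=\kappa=1$. Write $\lambda=Cr_N$, so that $\lambda\to0$ and $N\lambda\to\infty$. For large $N$, let $P(Q_i=2)=16\lambda$, and let the labels be independent fair coins, independent of $Q_i$. Set $Z_{it}=Y_{it}x_{Q_i}$, where $x_1=(1,0)^\top$ and $x_2=(-1,1/6)^\top$.

The parameter with $\beta=(1,12)^\top$ and zero latent factors has zero loss, so we may take $J_0=145$. Assumption A holds with $c_Z=2$. Assumption B holds with $c_1=\epsilon_0=1$, since a variable in $[0,1]$ has variance at most its mean.

For query $j$, the label patterns $(1,0)$ and $(0,1)$ give the preferred item the score margins $\beta^\top x_j\pm a_j^1(b_1-b_2)$. One of these is at most $\beta^\top x_j$.

With probability tending to one, query 2 makes up at most a fraction $32\lambda$ of the sample, and query 1 with each of the two patterns makes up at least $1/5$. On this event, comparison with $\beta=(1,0)^\top$ and zero latent factors shows that the minimum of (1) is at most $9\lambda$. Hence $\|\hat\beta\|\le3$. Also $\hat\beta_1>1/2$ for large $N$, since otherwise the empirical loss would be at least $1/40$.

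It follows that $\hat\beta^\top x_2<0$, so one pattern for query 2 is misranked. That query and pattern occur together with probability $4\lambda$ and incur loss $1/4$. Therefore $\mathrm{Reg}_{L_{\rm pair}}(\hat f)\ge\lambda=\epsilon_N^2$. ∎
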